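# How large a population does population-based Markov chain Monte Carlo need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Population-based Markov chain Monte Carlo runs $N$ chains that interact through moves such as crossovers and snooker jumps. The same moves may give a reducible sampler for one $N$ and a rapidly mixing one for another. We ask when there is any $N$ that works. For arbitrary reversible moves on pairs of members, the answer is decided by one number $\gamma$: the Poincaré constant of the pair move, tested only on two independent copies of a law. On a finite space, some population size gives a polynomial-time sampler if and only if $1/\gamma$ is polynomially bounded. Up to a logarithmic factor, $\gamma^{-1}\log(1/\pi_*)$ members always suffice and are sometimes necessary, where $\pi_*$ is the smallest target probability. For snooker moves the whole population is then uniformly ergodic at a polynomial rate, and $\gamma$ obeys a Cheeger inequality. A two-sided criterion is also given for general state spaces, including trans-dimensional ones.

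*Some key words*: Conductance; Crossover; Population size; Relative entropy; Snooker jump; Uniform ergodicity.

## 1. Introduction

A single reversible chain is rapidly mixing exactly when its spectral gap, or equivalently its conductance, is inverse polynomial (Sinclair & Jerrum, 1989). A population sampler is a family of chains, one for each population size $N$, and the user is free to choose among them. We seek the corresponding criterion for the family.

The question is suggested by Jasra, Stephens & Holmes (2007, §4.3). They consider $N$ chains with a common target and observe that their minorization constant decays geometrically in $N$. They leave open whether suitable population moves can make convergence improve as $N$ grows. Their moves include crossovers (Liang & Wong, 2001) and snooker jumps (Gilks et al., 1994), in which one member is updated with the help of another, the anchor. We treat all reversible moves that act on a uniformly chosen pair.

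### 1.1 Earlier work

The convergence theory of parallel tempering concerns exchange moves, and assumes that some member mixes well by itself (Madras & Zheng, 2003; Woodard et al., 2009; Surjanovic et al., 2024).

Other interactions have mainly been studied through the nonlinear equation obtained as $N\to\infty$ (Clarté et al., 2022; Lindsey et al., 2022; Caputo & Sinclair, 2023). Finite populations are known to follow that equation over long times in particular models (Rabani et al., 1998; Mischler & Mouhot, 2013). This cannot be expected in general, since simulating such dynamics is PSPACE-complete (Arora et al., 1994). In Kac's programme one deduces an entropy inequality for the limit from one for the particles; see Caputo & Morellini (2025). We go in the opposite direction. For diffusions, a converse of this kind was conjectured by Delgadino et al. (2023).

Two ideas in our proofs are borrowed. The first is to condition on some coordinates until two others are nearly independent (Raghavendra & Tan, 2012), and then to compare square roots of densities (Barak et al., 2014). Gay & Jeronimo (2026) prove a de Finetti theorem for non-negative operators in this spirit; these are static approximations with additive error. The second is to study the relative entropies of all the marginals together (Lacker, 2023; Lacker & Le Flem, 2023).

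### 1.2 Contribution and structure of the paper

The new step is a closed recursion for the marginal entropies of an arbitrary pair-interacting population. It compares them with a Moran model under selection, and gives geometric convergence up to an error exponentially small in $N$. We assume neither weak interaction, nor stability of the nonlinear equation, nor a well-mixing member. To our knowledge, no necessary and sufficient condition for rapid mixing at some population size was previously available.

Section 2 gives an example. Section 3 contains the results for general moves, and Section 4 the stronger results for snooker moves. Section 5 examines sharpness, and Section 6 discusses limitations. Proofs are in the Appendices.

### 1.3 Notation

The target $\pi$ is a probability measure on a standard Borel space $E$. For a law $\nu\ll\pi^{\otimes k}$, put
$$H(\nu)=\mathrm{KL}(\nu\,\|\,\pi^{\otimes k}),\qquad u_\nu=(d\nu/d\pi^{\otimes k})^{1/2}.$$
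Norms, inner products and variances are taken in $L^2(\pi^{\otimes k})$, and $\mathrm{Ent}_\nu(f)=\nu(f\log f)-\nu(f)\log\nu(f)$. We use the standard inequalities
$$\|\nu-\nu'\|_{TV}^2\le\|u_\nu-u_{\nu'}\|^2\le\min\{\mathrm{KL}(\nu\,\|\,\nu'),\;2\|\nu-\nu'\|_{TV}\}.\tag{1}$$
The middle term does not increase under marginalization.

When $E$ is finite we assume $|E|\ge2$ and $\pi_*=\min_x\pi(x)>0$, and set $L=2+\log(1/\pi_*)$. Theorem A.1 of Diaconis & Saloff-Coste (1996) then implies
$$\mathrm{Ent}_\pi(u^2)\le L\,\mathrm{var}(u)\quad\text{for all }u.\tag{2}$$
The letters $c,C$ denote positive absolute constants, which may change from line to line.

## 2. An illustrative example: snooker births

Consider variable selection among $p\ge2$ covariates, of which at most one is included. Let $E=\{0,1,\dots,p\}$, where $0$ is the null model, and take $\pi(0)=1/2$ and $\pi(j)=1/(2p)$.

At each iteration, choose a current member and a different member as anchor.

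- If the anchor holds covariate $j$, the current member proposes the birth or death of $j$.
- If the anchor is null, then with probability $1/p$ the current member makes an ordinary birth or death move, drawing a new covariate uniformly.

With Metropolis acceptance and holding probability $1/2$, the non-zero off-diagonal transition probabilities $P_y$, given anchor $y$, are
$$P_j(0,j)=\frac1{2p},\quad P_j(j,0)=\frac12,\quad P_0(0,j)=\frac1{2p^2},\quad P_0(j,0)=\frac1{2p}.\tag{3}$$

If $N\le p$ and the members hold distinct covariates, nothing ever moves. Yet a population of order $p\log p$ converges from every initial state. The example is artificial, but it shows that the spectral gap of a small population says little about a large one. We return to it in Section 5.

## 3. General pair moves

### 3.1 The population kernel

Let $K$ be a Markov kernel on $E^2$ that is reversible for $\pi\otimes\pi$, commutes with the swap of coordinates, and is non-negative definite. The last two properties can be arranged by ordering the pair at random and holding with probability $1/2$. No irreducibility is assumed.

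The population kernel $K_N$ applies $K$ to a uniformly chosen pair among $N\ge2$ members. A *sweep* is $N$ iterations. The kernel $K$ may be any mixture of mutation, exchange, crossover and snooker moves. A member may itself be a ladder of tempered or constrained chains, in which case $\pi$ is the product of their targets.

Write $\mathcal E(w)=\langle w,(I-K)w\rangle$. For a law $\mu$ on $E$, define
$$D(\mu)=\mathcal E(u_\mu\otimes u_\mu),$$
which measures how much one move disturbs two independent draws from $\mu$. For finite $E$, let
$$\gamma=\inf_{\mu\ne\pi}\frac{D(\mu)}{\mathrm{var}(u_\mu)},\qquad\alpha=\inf_{\mu\ne\pi}\frac{D(\mu)}{H(\mu)}.$$
If $K$ only mutates one of the two members, these are the spectral gap and the logarithmic Sobolev constant of the mutation kernel. In general, (1) and (2) give
$$\gamma/L\le\alpha\le\gamma.\tag{4}$$
Also $\alpha\le1$, because $D(\mu)\le\mathrm{var}(u_\mu\otimes u_\mu)\le2\,\mathrm{var}(u_\mu)$ and $H(\mu)\sim2\,\mathrm{var}(u_\mu)$ as $\mu\to\pi$.

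### 3.2 Main result

**Theorem 1.** *Let $E$ be finite and $\alpha>0$. Start $K_N$ from any law. Let $S_k(n)$ be the relative entropy, with respect to $\pi^{\otimes k}$, of $k$ members sampled without replacement after $n$ iterations. Then, for $1\le k<N$,*
$$S_k(n)\le NL\left\{\frac{k}{N-k}\,e^{-\alpha n/(9N)}+75\,e^{-\alpha(N-k)/6}\right\}.$$

The proofs of all four theorems are in Appendix 1.

*Remark 1.* Put $\Lambda=C\alpha^{-1}\log(NL/\epsilon)$. After $\Lambda$ sweeps, discard $\Lambda$ members at random and shuffle the others. These are jointly within $\epsilon$, in total variation, of independent draws from $\pi$. Once the population is large enough, further members therefore increase the number of sweeps only through $\log N$.

*Remark 2.* The theorem does not come from a spectral gap for $K_N$. It applies to kernels that are reducible for every $N$; see Proposition 5(c).

### 3.3 The cost of the best population

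Let $W(\epsilon)$ be the least $n$ with the following property: for some $N$, and from every initial state, the law of a uniformly chosen member after $n$ iterations is within $\epsilon$ of $\pi$ in total variation.

**Theorem 2.** *Let $E$ be finite.*

(i) *If $\gamma>0$ and $\epsilon\le1/2$, then $W(\epsilon)\le N^2$, attained with population size*
$$N=\left\lceil C\alpha^{-1}\log\{L/(\alpha\epsilon)\}\right\rceil,\qquad\text{where }\alpha^{-1}\le L/\gamma.$$

(ii) *If $\gamma<g\le1$, then $W(g\pi_*/17)>1/(48g)$.*

*Consequently, for a family of problems of size $d$ with $L$ polynomial in $d$, the cost $W(\epsilon)$ is bounded by a polynomial in $d$ and $\log(1/\epsilon)$ if and only if $1/\gamma$ is bounded by a polynomial in $d$.*

*Remark 3.* The convergence time of the infinite population does not give such a criterion. Let $\pi$ be uniform on $\{0,1\}$. Redraw the current member from $\pi$ with probability $1$ if the anchor is $1$, and with probability $\delta$ otherwise. The limiting proportion of ones solves $\dot m=\{m+\delta(1-m)\}(1/2-m)$, and approaches $1/2$ in $O\{\log(1/\delta)\}$ sweeps from every start. A finite population of zeros, of any size, does not move for about $1/\delta$ iterations.

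### 3.4 General state spaces

Since $D\le1$, the constant $\alpha$ is of no use for continuous targets. We replace it by
$$\Psi(b,\epsilon)=\inf\{D(\mu):H(\mu)\le b,\ \|\mu-\pi\|_{TV}\ge\epsilon\},$$
with $\inf\emptyset=\infty$. For $f:E\to[0,1]$, let $\hat f$ be the average of $f$ over all members at iterations $0,\dots,M-1$.

**Theorem 3.** *Let $B,b,\epsilon>0$.*

(i) *If the initial law has relative entropy at most $NB$, then*
$$\mathbb E|\hat f-\pi(f)|\le N^{-1/2}+\epsilon+\frac{2B}{b}+\frac{B}{\Psi(b,\epsilon)}\left(\frac{2N}{M}+\frac{12}{N}\right).$$

(ii) *If $2M\Psi(B,2\epsilon)<\epsilon^2$, there are $f$ and $\mu$, with $H(\mu)\le B$, such that for every $N$ the sampler started from $\mu^{\otimes N}$ has $|\mathbb E\hat f-\pi(f)|>\epsilon$.*

*Remark 4.* Accuracy $\epsilon$ from all such initial laws thus requires at least $\epsilon^2/\{2\Psi(B,2\epsilon)\}$ iterations. It is achieved in $N^2$ iterations whenever $N\ge16/\epsilon^2$ and $N\ge56B/\{\epsilon\Psi(8B/\epsilon,\epsilon/4)\}$.

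*Remark 5.* The exchange move and both crossovers of Jasra et al. (2007) preserve the unordered pair of model dimensions. They contribute nothing to $D(\mu)$ when $d\mu/d\pi$ depends only on the dimension. Among chains with a common target, these moves cannot remove a bottleneck in the dimension at any population size.

## 4. Snooker moves

Let $E$ be finite. Suppose that one member of the pair, chosen by a fair coin, is the anchor $y$, and that the other moves by a $\pi$-reversible non-negative definite kernel $P_y$. Mutation may be included in $P_y$.

Two quantities describe the possible failures. The first is the spectral gap $\lambda$ of $\sum_y\pi(y)P_y$, the ideal kernel whose anchors are exact draws from $\pi$. The second is
$$\Phi=\min_{\emptyset\ne A\ne E}\ \frac1{\pi(A^c)}\sum_{x,y\in A}\pi_A(x)\,\pi_A(y)\,P_y(x,A^c),$$
where $\pi_A$ is the target constrained to $A$. It measures escape from a set when the anchor lies in the same set.

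**Theorem 4.** (i) *We have*
$$\frac{\lambda^2\Phi^2}{128L^2}\le\gamma\le\min(\lambda,\Phi).$$

(ii) *For every $N$, the spectral gap of $K_N$ is at most $\gamma$.*

(iii) *Suppose $\gamma>0$ and put $R=L/\gamma$. If $N\ge CR\log R$, then with $n_0=\lceil CRN\log N\rceil$,*
$$\max_{x\in E^N}\|K_N^n(x,\cdot)-\pi^{\otimes N}\|_{TV}\le2^{-\lfloor n/n_0\rfloor}.$$

*Remark 6.* Suppose $L$ is polynomially bounded. Then the whole population mixes in polynomial time, for some $N$, if and only if $\lambda$ and $\Phi$ are both inverse polynomial. A snooker sampler can fail at every size for only two reasons: its ideal kernel is slow, or the population can collapse into a set from which its own anchors rarely lead out. Both can be checked on subsets of $E$, rather than of $E^N$.

## 5. The example revisited, and sharpness

**Proposition 5.**

(a) *For the sampler (3), $1/(8p)\le\alpha\le\gamma\le1/p$ and*
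$$p^2/2\le W(1/4)\le Cp^2\log^2p.$$

(b) *For all $d\ge2$ and $1\le p\le2^d$, there is a pair kernel with $L\asymp d$ and $\gamma\asymp1/p$ that has the following property. For every $N\le p(d-1)$ there is an initial state from which a uniformly chosen member stays forever at total variation distance more than $1/2$ from $\pi$.*

(c) *For every $q\in(0,1/4]$, there is a pair kernel with $E=\{0,1\}$ and $\alpha\ge q$ such that each $K_N$ has an exchangeable invariant law whose $k$-member marginal, for $1/q\le k\le N$, is at distance at least $\frac15e^{-3q(N-k)}$ from $\pi^{\otimes k}$.*

The proof is in Appendix 2.

Part (a) shows that the best cost can be of order $\gamma^{-2}$, whereas for pure mutation it is of order $\gamma^{-1}$ up to logarithmic factors. Both exponents in Theorem 2 are therefore attained. Part (b) shows that a population of order $L/\gamma$ can be necessary. Part (c) shows that the second exponent in Theorem 1 is correct up to a constant, and that Theorem 4(iii) fails for general pair moves.

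## 6. Discussion

A larger population can turn a reducible sampler into a rapidly mixing one. For pair moves on a finite space, the constant $\gamma$ determines when this happens, and a size of order $L/\gamma$, up to a logarithmic factor, is enough.

The results have three limitations. Geometric rates are proved only for finite spaces. We have not shown that the powers of $L$ in the cost bounds, or the exponents in Theorem 4(i), are optimal. Finally, moves whose selection or acceptance depends on the rest of the population, such as the delayed rejection exchange of Jasra et al. (2007), are not covered.

## Appendix 1: Proofs of the theorems

### Preliminaries

Let $P$ be a non-negative definite kernel, reversible for $\pi^{\otimes k}$, and suppose $H(\nu)<\infty$. As in Miclo (1997),
$$H(\nu)-H(\nu P)=\int\mathrm{Ent}_{P(x,\cdot)}(u_\nu^2)\,\pi^{\otimes k}(dx)\ge\langle u_\nu,(I-P^2)u_\nu\rangle\ge\langle u_\nu,(I-P)u_\nu\rangle.\tag{5}$$
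The first inequality is $\mathrm{Ent}(u^2)\ge\mathrm{var}(u)$ for $u\ge0$, applied under $P(x,\cdot)$. The integral also shows that the left side is convex in $\nu$.

Let $X_{1:N}$ be exchangeable with finite relative entropy. Let $S_k$ be the relative entropy of $X_{1:k}$, with $S_0=0$. Given $X_{1:k-1}$, let $\mu_k$ be the conditional law of $X_k$, and $\nu_k$ that of $(X_k,X_{k+1})$. Then $\nu_k$ is symmetric with marginals $\mu_k$. The chain rule gives
$$h_k:=S_k-S_{k-1}=\mathbb EH(\mu_k),\qquad J_k:=h_{k+1}-h_k=\mathbb E\,\mathrm{KL}(\nu_k\,\|\,\mu_k^{\otimes2})\ge0,$$
and $\mathbb EH(\nu_k)=2h_k+J_k$. Put $\Delta_k=\mathbb E\{H(\nu_k)-H(\nu_kK)\}$.

**Lemma 1.** *For $1\le k<N$,*
$$\{\mathbb ED(\mu_k)\}^{1/2}\le\Delta_k^{1/2}+J_k^{1/2},\qquad\Delta_k\le\Delta_{N-1}.$$

*Proof.* The seminorm $\mathcal E^{1/2}$ is bounded by the $L^2$ norm, so
$$D(\mu_k)^{1/2}\le\mathcal E(u_{\nu_k})^{1/2}+\|u_{\nu_k}-u_{\mu_k}\otimes u_{\mu_k}\|.$$
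Apply (5) to the first term and (1) to the second, and then use Minkowski's inequality.

For the second claim, $\nu_k$ is a mixture of the conditional laws of $(X_k,X_{k+1})$ given all the other coordinates. Use the convexity in (5) and exchangeability. ∎

**Lemma 2.** *Start from $\mu^{\otimes N}$, and let $\mu^{(n)}$ be the law of one member after $n$ iterations. Then $\|u_{\mu^{(n)}}-u_\mu\|^2\le2nD(\mu)$.*

*Proof.* Put $U=u_\mu^{\otimes N}$, so that $\langle U,(I-K_N)U\rangle=D(\mu)$. The square root of the density at time $n$ is $U_n=\{K_N^n(U^2)\}^{1/2}\ge K_N^nU$. The spectrum of $K_N$ lies in $[0,1]$, where $x^n\ge1-n(1-x)$. Hence $\langle U,U_n\rangle\ge1-nD(\mu)$, that is, $\|U_n-U\|^2\le2nD(\mu)$. Now marginalize. ∎

### Proof of Theorem 1

Relabel the initial population uniformly at random. Since $K_N$ commutes with relabelling, the population is exchangeable at all times, and $S_k(n)$ is the quantity $S_k$ above at time $n$. Always $S_k(n)\le kL$.

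*Step 1: a recursion.* By convexity, $S_k(n+1)$ is at most the average, over the chosen pair, of the resulting relative entropy of the first $k$ members. If both or neither of the chosen members are among the first $k$, that entropy does not increase. Exactly one is among them with probability $2\tau_k$, where
$$\tau_k=\frac{k(N-k)}{N(N-1)}.$$
In that case we may take the pair to be $(k,k+1)$. The new entropy is $S_{k-1}+\mathbb EH(\mu_k')$, where $\mu_k'$ is the common marginal of the symmetric law $\nu_kK$. By superadditivity,
$$2\,\mathbb EH(\mu_k')\le\mathbb EH(\nu_kK)=2h_k+J_k-\Delta_k.$$
Therefore
$$S_k(n+1)\le S_k(n)+\tau_k(J_k-\Delta_k).$$

Lemma 1 gives $\alpha h_k\le\mathbb ED(\mu_k)\le4\Delta_k+\frac43J_k$. With $r=1+3\alpha/16$, it follows that $J_k-\Delta_k\le\frac43(h_{k+1}-rh_k)$. Thus $S_k(n+1)\le\{TS(n)\}_k$, where
$$(T\psi)_k=\psi_k+\tfrac43\tau_k\{(\psi_{k+1}-\psi_k)-r(\psi_k-\psi_{k-1})\}.\tag{6}$$
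For $N\ge3$ we have $\tau_k\le1/3$ and $1+r\le35/16$, so all coefficients of $T$ are non-negative. It is the transition operator of a Moran model with selection.

*Step 2: a supersolution.* Put
$$\ell=\lceil22/\alpha\rceil\le23/\alpha,\qquad m=N-\ell,\qquad\psi_k=\frac k{N-k},\qquad\rho=1-\frac{\alpha}{9N}.$$
We claim that
$$S_k(n)\le NL(\rho^n\psi_k+r^{k-m})\qquad(0\le k<N).\tag{7}$$
This is immediate if $n=0$, $k=0$ or $k\ge m$.

Suppose $1\le k<m$, and put $j=N-k$. Then $j\ge23$ and $(r-1)(j-1)\ge4$. The sequence $r^k$ is fixed by $T$, while
$$(T\psi)_k-\psi_k=\frac{4k}{3(N-1)}\cdot\frac{2-(r-1)(j-1)}{j^2-1}\le-\frac{\alpha k}{8(N-1)(j+1)}\le-\frac{\alpha}{9N}\psi_k.$$
Since $T$ preserves order, (7) follows by induction on $n$.

Finally, $r^\ell\le e^{69/16}<75$ and $\log r\ge\alpha\log(19/16)\ge\alpha/6$. ∎

### Proof of Theorem 2

(i) Theorem 1 with $k=1$ and $n=N^2$ gives
$$S_1(N^2)\le2Le^{-\alpha N/9}+75NLe^{-\alpha(N-1)/6}.$$
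This is at most $\epsilon^2$ for the stated $N$ if $C$ is large. Apply (1).

(ii) We first find a law $\mu$ such that
$$v:=\mathrm{var}(u_\mu)\ge g\pi_*/2,\qquad D(\mu)\le6gv.\tag{8}$$
Start from a law with $D<g\,\mathrm{var}(u)$. Write its root density as $u_t=(1+t\phi)/(1+t^2)^{1/2}$, where $t>0$, $\pi(\phi)=0$ and $\|\phi\|=1$. Then $\mathrm{var}(u_t)=t^2/(1+t^2)$, and
$$Q(t):=\frac{\mathcal E(u_t\otimes u_t)}{\mathrm{var}(u_t)}=\frac{\mathcal E(\phi\otimes1+1\otimes\phi+t\,\phi\otimes\phi)}{1+t^2}.$$
Put $s=(g\pi_*)^{1/2}$. If $t\ge s$, then (8) holds. Otherwise use $u_s$, which is non-negative because $|\phi|\le\pi_*^{-1/2}$. The triangle inequality gives $Q(s)^{1/2}\le(2g)^{1/2}+s\le(6g)^{1/2}$, so (8) holds again.

Start from $\mu^{\otimes N}$, and let $n\le1/(48g)$. Lemma 2 gives $\|u_{\mu^{(n)}}-u_\mu\|^2\le v/4$. Since $\|u_\mu-1\|^2\ge v$, we have $\|u_{\mu^{(n)}}-1\|^2\ge v/4$. By (1),
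$$\|\mu^{(n)}-\pi\|_{TV}\ge v/8\ge g\pi_*/16.$$
By convexity, some deterministic initial state gives at least this distance. This proves (ii).

For the final assertion, sufficiency follows from (i). Conversely, a polynomial bound on $W$, together with (ii), bounds $1/g$ by a polynomial in $d$ and $\log(1/g)$, uniformly over $g\in(\gamma,1]$. This bounds $1/g$, and hence $1/\gamma$, by a polynomial in $d$. ∎

### Proof of Theorem 3

(i) Random relabelling leaves the law of $\hat f$ unchanged and does not increase relative entropy. We may therefore assume exchangeability.

By convexity, $S_N(n+1)\le S_N(n)-\Delta_{N-1}(n)$. Hence $S_N(n)\le NB$ and $\sum_n\Delta_{N-1}(n)\le NB$.

Let $m=\lfloor N/2\rfloor\ge N/3$. The $h_k$ are non-negative and non-decreasing, so $h_{m+1}\le S_N/(N-m)\le2B$. Thus $h_k\le2B$ for $k\le m$, and $\sum_{k\le m}J_k\le2B$. By Lemma 1, $\mathbb ED(\mu_k)\le2\Delta_{N-1}+2J_k$. The average of $\mathbb ED(\mu_k)$ over $k\le m$ and $n<M$ is therefore at most
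$$2NB/M+12B/N.\tag{9}$$

At a fixed time, the population average of $f$ is the mean of its averages over all subsets of size $m$. The variables $f(X_k)-\mu_k(f)$ are martingale differences with variance at most $1/4$. Hence
$$\mathbb E\Big|\frac1N\sum_{i=1}^Nf(X_i)-\pi(f)\Big|\le\frac1{2\sqrt m}+\frac1m\sum_{k=1}^m\mathbb E\|\mu_k-\pi\|_{TV}.$$
By the definition of $\Psi$, every $\mu$ satisfies
$$\|\mu-\pi\|_{TV}\le\epsilon+H(\mu)/b+D(\mu)/\Psi(b,\epsilon).$$
Insert this, average over $n<M$, and use (9).

(ii) Choose $\mu$ with $H(\mu)\le B$, $\|\mu-\pi\|_{TV}\ge2\epsilon$ and $2MD(\mu)<\epsilon^2$. By Lemma 2 and (1), $\|\mu^{(n)}-\mu\|_{TV}<\epsilon$ for all $n<M$. Let $f$ be the indicator of a set attaining $\|\mu-\pi\|_{TV}$. ∎

### Proof of Theorem 4

Write $\mathcal E_y(u)=\langle u,(I-P_y)u\rangle$, so that $0\le\mathcal E_y(u)\le\mathrm{var}(u)$. With $u=u_\mu$,
$$D(\mu)=\sum_y\mu(y)\,\mathcal E_y(u).$$

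(i) Taking $\mu=\pi_A$ gives $\gamma\le\Phi\le1$. Taking $u\propto1+t\phi$ and letting $t\to0$ gives $\gamma\le\lambda\le1$.

For the lower bound, suppose first that $\pi(u^2<1/2)\le\lambda/2$. Then
$$D(\mu)\ge\frac12\sum_{y:\,u^2(y)\ge1/2}\pi(y)\,\mathcal E_y(u)\ge\frac\lambda4\,\mathrm{var}(u),$$
which suffices.

Otherwise, put $A_t=\{u^2>t\}$ and $a(t)=\pi(A_t)$. For $t\ge1/2$ we have $\pi(A_t^c)>\lambda/2$. Also $\mu(y)\ge t\pi(y)$ on $A_t$. The definition of $\Phi$ gives
$$\sum_y\mu(y)\,\mathcal E_y(1_{A_t})\ge\tfrac12\lambda\Phi\,t\,a(t)^2\qquad(t\ge1/2).$$
Integrate in $t$ and use the Cauchy–Schwarz inequality:
$$\frac{\lambda\Phi}{2}\int_{1/2}^\infty t\,a(t)^2dt\le\frac12\sum_{y,x,x'}\mu(y)\pi(x)P_y(x,x')\,|u^2(x)-u^2(x')|\le\{2D(\mu)\}^{1/2}.$$
Now $\int_0^\infty a=1$, $a\le1$, and $a$ vanishes beyond $1/\pi_*$. Hence
$$\frac14\le\Big(\int_{1/2}^{1/\pi_*}a(t)\,dt\Big)^2\le L\int_{1/2}^\infty t\,a(t)^2dt.$$
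Thus $D(\mu)\ge\lambda^2\Phi^2/(128L^2)$. This suffices because $\mathrm{var}(u)\le1$.

(ii) The test function $u^{\otimes N}$ has Dirichlet form $D(\mu)$ and variance at least $\mathrm{var}(u)$.

(iii) *Step 1: the anchors become good.* Call a list of anchors $(y_j)$ *good* if
$$\sum_j\mathcal E_{y_j}(w)\ge\frac{N\gamma}{6}\,\mathrm{var}(w)\quad\text{for all }w.$$
Any list containing a good list is good.

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). Consider independent non-negative definite $d\times d$ matrices of norm at most one, whose expected sum has least eigenvalue $\theta$. Their sum has least eigenvalue at most $\theta/2$ with probability at most $de^{-\theta/8}$.

Apply this to the operators $I-P_y$ on functions of mean zero, with $m=\lfloor N/2\rfloor$ anchors drawn independently from $\pi$. Here $\theta=m\lambda\ge N\gamma/3$ and $d\le e^L$. Such a list is bad with probability at most $e^{L-N\gamma/24}$.

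Let $G_n$ be the law at time $n$ of the labelled population, started from a fixed state. Let $\beta_n$ be the average over $i$ of the probability under $G_n$ that $x_{-i}$ is bad. This is at most the probability that $m$ members sampled without replacement form a bad list. By Theorem 1, (1) and (4),
$$\beta_n\le e^{L\{1-N/(24R)\}}+\left[NL\left\{e^{-n/(9RN)}+75e^{-N/(12R)}\right\}\right]^{1/2}.$$
We have $2\le L\le R\le N$. By increasing $C$ in the hypothesis, we can make $N/(R\log N)$ as large as we please. Hence $\beta_n\le N^{-3}$ for all $n\ge n_1=\lceil100RN\log N\rceil$.

*Step 2: the remaining entropy decays.* Put $w=u_{G_n}$. Tensorization of entropy and (2) give
$$H(G_n)\le L\sum_i\int\mathrm{var}_i(w)\,d\pi^{\otimes(N-1)},$$
where $\mathrm{var}_i$ is the variance in $x_i$ with $x_{-i}$ fixed. If $x_{-i}$ is good, bound this variance by $6(N\gamma)^{-1}\sum_{j\ne i}\mathcal E_{x_j}\{w(\cdot,x_{-i})\}$. If it is bad, bound it by the second moment. Summing over $i$ and using (5), we obtain for $n\ge n_1$
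$$H(G_n)\le6RN\langle w,(I-K_N)w\rangle+LN\beta_n\le6RN\{H(G_n)-H(G_{n+1})\}+1/N.$$
Therefore
$$H(G_{n+1})-1/N\le\{1-1/(6RN)\}\{H(G_n)-1/N\}.$$

Since $H(G_{n_1})\le N^2$, a further $\lceil18RN\log N\rceil$ iterations give $H(G_n)\le2/N\le1/16$. Thus $K_N^{n_0}(x,\cdot)$ is within $1/4$ of $\pi^{\otimes N}$ for every $x$. The Dobrushin coefficient of $K_N^{n_0}$ is at most $1/2$, and the result follows by submultiplicativity. ∎

## Appendix 2: Proof of Proposition 5

We use $H(\mu)\le\mathrm{var}(u_\mu^2)$, the usual bound of relative entropy by the chi-squared divergence.

**(a)** From (3), with $u=u_\mu$,
$$D(\mu)=\frac1{8p^2}\sum_{j=1}^p(u_j^2+u_0^2)(u_j-u_0)^2\ge\frac1{16p^2}\sum_{j=1}^p(u_j^2-u_0^2)^2\ge\frac{\mathrm{var}(u^2)}{8p}.$$
So $\alpha\ge1/(8p)$, and Theorem 2 gives the upper bound on $W$. The uniform law on $\{1,\dots,p\}$ has $D=1/(2p)$ and $\mathrm{var}(u)=1/2$, so $\gamma\le1/p$.

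Sizes $N\le p$ fail, as seen in Section 2. For $N>p$, start with every member null. Each iteration produces a birth with probability at most $1/(2p)$. A uniformly chosen member is therefore non-null at time $n$ with probability at most $n/(2pN)$. Accuracy $1/4$ requires $n\ge pN/2$.

**(b)** *The kernel.* Let $E_0=\{(v,t)\in\mathbb F_2^d\times\mathbb F_2^d:t\cdot v=1\}$, and let $\pi$ be uniform on $E=\{1,\dots,p\}\times E_0$. Then $L\asymp d$. Call the first coordinate of a state its label.

Let $O\subset E_0^2$ be the set of *orthogonal* pairs, those with $t\cdot v'=t'\cdot v=0$. Each point of $E_0$ is orthogonal to $(2^{d-1}-1)2^{d-2}$ of the $(2^d-1)2^{d-1}$ points, which is less than a quarter. The map
$$\sigma:\{(v,t),(v',t')\}\mapsto\{(v+v',t),(v',t+t')\}$$
on ordered pairs is an involution of $O$. Extend it by the identity off $O$. Define $K$ as follows.

- A pair with different labels does not move.
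- An orthogonal pair with equal labels undergoes $\sigma$, or $\sigma$ with the two roles reversed, each with probability $1/4$.
- A non-orthogonal pair with equal labels is replaced by a uniform draw from all such pairs, over all labels.

*The trap.* For $N\le p(d-1)$, start from distinct states $(j,e_i,e_i)$ with $i<d$, where the $e_i$ are the standard basis vectors. Members with equal labels remain pairwise orthogonal, so the last coordinate of every $v$ remains zero. This event has $\pi$-probability below $1/2$.

*The upper bound on $\gamma$.* A law with uniform label and fixed $(v,t)$ has $D\le1/p$ and $\mathrm{var}(u)\ge1/2$. So $\gamma\le2/p$.

*The lower bound for one label.* Let $w\ge0$ be a function on $E_0$, let $z=w\otimes w$, and let $a\ge0$. With norms taken under uniform measure, we claim that
$$\delta^2:=\|z-z\circ\sigma\|^2+\|1_{O^c}(z-a)\|^2\ge c\,\|z-a\|^2.\tag{10}$$
The case $w=0$ is clear, so by homogeneity assume $\|w\|=1$. Then $\|z-a\|\le1+a\le3+2\delta$, so we may also assume $\delta<1/20$.

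Draw $(v,t)$ and $(v',t')$ independently with density $w^2$. Let $\eta=\|1_{O^c}z\|^2$ be the probability that they are not orthogonal. By (1), applying $\sigma$ changes their joint law by at most $\delta$ in total variation. Hence the laws of $(v+v',v')$ and $(v,v')$ differ by at most $\delta+\eta$.

Given $v'$, the variable $t'$ is independent of $v$, so adjoining $t'$ to both pairs does not increase this distance. The laws of $t'\cdot v+1$ and $t'\cdot v$ therefore differ by at most $\delta+\eta$. Since $t'\cdot v=1$ with probability at most $\eta$, we get $1-2\eta\le\delta+\eta$. Thus $\eta>1/4$, and $a\ge\eta^{1/2}-\delta>2/5$.

Put $e=z-a$. For all $x,x',y\in E_0$,
$$a\{w(x)-w(x')\}=w(x')e(x,y)-w(x)e(x',y).$$
For each $x,x'$, at least half of the points $y$ are orthogonal to neither. Squaring and integrating over these triples gives $a^2\mathrm{var}(w)\le4\delta^2$. Hence $\mathrm{var}(z)\le2\,\mathrm{var}(w)\le50\delta^2$.

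Let $\bar z$ be the mean of $z$. The triangle inequality on $O^c$ gives $\frac{\sqrt3}2|\bar z-a|\le\delta+\mathrm{var}(z)^{1/2}$. Since $\|z-a\|^2=\mathrm{var}(z)+(\bar z-a)^2$, this proves (10).

*The lower bound for all labels.* Let $u=u_\mu$ and $w_j=u(j,\cdot)$. Let $s^2$, with $s\ge0$, be the mean of $u\otimes u$ over non-orthogonal pairs with equal labels. By (10),
$$D(\mu)\ge\frac c{p^2}\sum_j\|w_j\otimes w_j-s^2\|^2\ge\frac c{2p^2}\sum_j\|w_j-s\|^2\,\|w_j+s\|^2.$$
The second inequality follows on expanding both sides and using $\|w_j\|^4+s^4\ge\frac12(\|w_j\|^2+s^2)^2$.

If $s\ge1/2$, use $\|w_j+s\|\ge1/2$. If $s<1/2$, use $\|w_j+s\|\ge\|w_j-s\|$, Jensen's inequality and $\|u-s\|\ge1/2$. In both cases
$$D(\mu)\ge\frac c{8p}\|u-s\|^2\ge\frac c{8p}\,\mathrm{var}(u).$$

**(c)** Let $\pi(1)=q$, and let $K$ redraw the pair from $\pi\otimes\pi$ conditionally on the parity of its sum. Then
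$$D(\mu)=\frac{q(1-q)}{q^2+(1-q)^2}\,\mathrm{var}(u_\mu^2)\ge qH(\mu).$$
The law $\pi^{\otimes N}$ conditioned on an even sum is exchangeable and invariant. Put $\theta=1-2q\ge e^{-3q}$. Under this law, the mean of $(-1)^{X_1+\dots+X_k}$ exceeds its mean $\theta^k$ under $\pi^{\otimes k}$ by
$$\frac{\theta^k+\theta^{N-k}}{1+\theta^N}-\theta^k=\frac{\theta^{N-k}(1-\theta^{2k})}{1+\theta^N}.$$
The total variation distance is at least half of this. For $k\ge1/q$ we have $\theta^{2k}\le e^{-4}$, which gives the stated bound. ∎

## References

Arora, S., Rabani, Y. & Vazirani, U. (1994). Simulating quadratic dynamical systems is PSPACE-complete. *Proc. 26th ACM Symp. Theory Comput.*

Barak, B., Kelner, J. A. & Steurer, D. (2014). Rounding sum-of-squares relaxations. *Proc. 46th ACM Symp. Theory Comput.*

Caputo, P. & Morellini, M. (2025). Kac's program and relative entropy decay for nonlinear spin-exchange dynamics. arXiv:2511.05223.

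Caputo, P. & Sinclair, A. (2023). Nonlinear dynamics for the Ising model. arXiv:2305.18788.

Clarté, G., Diez, A. & Feydy, J. (2022). Collective proposal distributions for nonlinear MCMC samplers: mean-field theory and fast implementation. *Electron. J. Statist.* **16**. arXiv:1909.08988.

Delgadino, M. G., Gvalani, R. S., Pavliotis, G. A. & Smith, S. A. (2023). Phase transitions, logarithmic Sobolev inequalities, and uniform-in-time propagation of chaos for weakly interacting diffusions. *Commun. Math. Phys.* **401**, 275–323.

Diaconis, P. & Saloff-Coste, L. (1996). Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Prob.* **6**, 695–750.

Gay, W. & Jeronimo, F. G. (2026). The collapse of unentangled stoquastic Merlin-Arthur proof systems. arXiv:2605.16249.

Gilks, W. R., Roberts, G. O. & George, E. I. (1994). Adaptive direction sampling. *The Statistician* **43**, 179–89.

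Jasra, A., Stephens, D. A. & Holmes, C. C. (2007). Population-based reversible jump Markov chain Monte Carlo. arXiv:0711.0186.

Lacker, D. (2023). Hierarchies, entropy, and quantitative propagation of chaos for mean field diffusions. *Prob. Math. Phys.* **4**, 377–432.

Lacker, D. & Le Flem, L. (2023). Sharp uniform-in-time propagation of chaos. *Prob. Theory Rel. Fields* **187**, 443–80.

Liang, F. & Wong, W. H. (2001). Real-parameter evolutionary Monte Carlo with applications to Bayesian mixture models. *J. Am. Statist. Assoc.* **96**, 653–66.

Lindsey, M., Weare, J. & Zhang, A. (2022). Ensemble Markov chain Monte Carlo with teleporting walkers. *SIAM/ASA J. Uncertain. Quantif.* **10**. arXiv:2106.02686.

Madras, N. & Zheng, Z. (2003). On the swapping algorithm. *Random Struct. Algor.* **22**, 66–97.

Miclo, L. (1997). Remarques sur l'hypercontractivité et l'évolution de l'entropie pour des chaînes de Markov finies. *Séminaire de Probabilités XXXI*, 136–67.

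Mischler, S. & Mouhot, C. (2013). Kac's program in kinetic theory. *Invent. Math.* **193**, 1–147.

Rabani, Y., Rabinovich, Y. & Sinclair, A. (1998). A computational view of population genetics. *Random Struct. Algor.* **12**, 313–34.

Raghavendra, P. & Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proc. 23rd ACM-SIAM Symp. Discrete Algorithms.*

Sinclair, A. & Jerrum, M. (1989). Approximate counting, uniform generation and rapidly mixing Markov chains. *Inform. Comput.* **82**, 93–133.

Surjanovic, N., Syed, S., Bouchard-Côté, A. & Campbell, T. (2024). Uniform ergodicity of parallel tempering with efficient local exploration. arXiv:2405.11384.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389–434.

Woodard, D. B., Schmidler, S. C. & Huber, M. (2009). Conditions for rapid mixing of parallel and simulated tempering on multimodal distributions. *Ann. Appl. Prob.* **19**, 617–40.
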